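# Identifying Noisy Selection from Unknown Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A selected sample mixes two unknowns, the population and the mechanism that filtered it. Kaltenpoth and Vreeken (2023) study how to separate them for one linear threshold, and allow noise only when both the population and the noise are Gaussian. We show that a continuous affine symmetry of the population can replace all of these assumptions, even when the symmetry group is unknown. We allow any number of selection criteria, each an arbitrary noisy function of at most $k$ linear combinations of the data. Under mild regularity and a normalization, such selection is identifiable if and only if no candidate group has a finite orbit of subspaces of dimension between $1$ and $k$. For elliptical populations with unknown center, shape and radial law, this permits every $k$ below the ambient dimension. We also treat populations with arbitrary support and finite orthogonal groups.

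## Introduction

Conclusions drawn from a sample carry over to the population only if we understand how the sample was chosen. When inclusion depends on the measured variables, the observed density is the population density multiplied by an inclusion probability. With a single dataset, we see only the product.

Consider a cohort of patients who had to be referred, pass a screening, and agree to take part. Each step depends on a few of their measurements and on chance. The analyst rarely knows how many such steps there were or how noisy they were, and has little reason to think that the measurements were Gaussian to begin with.

Kaltenpoth and Vreeken [2023] address one linear step in three theorems. The first covers noiseless selection in exponential families. The second covers Gaussian noise in a Gaussian population. The third drops parametric assumptions and argues that noiseless selection is revealed by the invariances it breaks, provided less than half of the mass is removed.

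We take up their idea of broken invariance and determine exactly which affine invariances identify noisy selection. Our results are the following.

1. **An exact condition for identifiability:** One integer attached to a group decides how complex a selection it can identify. The group, the population density, the number of criteria and their noise laws are all unknown.
2. **Populations with arbitrary support:** For analytic selection, and for a noiseless threshold removing any fraction of the mass, the population density needs no regularity at all.
3. **Finite orthogonal invariances:** We characterize when an unknown orthogonal group identifies one noisy linear criterion, and give a formula for its direction.

We first set up the model, then state the results and compare them with earlier work. All proofs are in the appendix.

## Preliminaries

### Notation

The observed vector $X$ takes values in $\mathbb R^m$ with $m\ge2$. Distributions $P,Q$ have densities $p,q$, and equalities between functions hold almost everywhere. We write $\phi$ for the standard normal density, $\Phi$ for the univariate normal distribution function, and $\Lambda(t)=1/(1+e^{-t})$.

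Throughout, $G$ is a compact group of affine bijections $j(x)=U_jx+u_j$, and $G^0$ is its identity component. Compactness is no restriction, since the affine invariances of a distribution with a density always form a compact group [Billingsley 1966].

### Selection Bias

A point is observed when $s\ge0$ hidden variables $Z_i=f_i(A_iX,\epsilon_i)$ are all positive. The noise terms are independent of each other and of $X$. The inclusion probability is then
$$w(x)=\prod_{i=1}^s w_i(A_ix),\qquad 0\le w_i\le1, \tag{1}$$
and we observe the distribution $Q_{P,w}$ with density proportional to $pw$. Let $S_w$ be the open set of points near which $\log w$ is integrable.

**Definition 1** (Selection of order $k$). *A function of the form (1) is a selection of order $k$ if every $A_i$ has at most $k$ rows, $S_w$ is nonempty and connected, and $w=0$ outside $S_w$. It is normalized if $w(x+te_1)\to1$ as $t\to\infty$ for every $x$.*

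The $w_i$ need only be measurable, and $s$ is not bounded. The case $s=0$ means that no selection took place.

The basic example is a *linear criterion* $Z=a^\top X+\epsilon$ with $a\neq0$. It contributes the factor $F(a^\top x)$, where $F(t)=\Pr(t+\epsilon>0)$. The law of $\epsilon$ is arbitrary and absorbs the intercept, so a constant $\epsilon$ gives a noiseless threshold. Under the convention $a_1=1$ of Kaltenpoth and Vreeken, every product of linear criteria is a normalized selection of order $1$.

## Theory

We first describe the populations and state the main theorem. We then specialize it to linear criteria, remove the assumption on the support, and turn to finite groups.

### Selection Bias in Invariant Models

**Definition 2** (Model class). *$\mathcal M(G)$ consists of the distributions with density $p=b\,e^{r}$, where $r$ is a polynomial, $\log b$ is locally integrable on $\mathbb R^m$, and $b\circ j=b$ for all $j\in G$.*

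Taking $r=0$ gives invariant distributions, and taking $b=1$ gives exponential families with polynomial sufficient statistics. We treat $b$, $r$ and $G$ as unknown. The following number measures how much an invariance can reveal.

**Definition 3** (Breadth). *The breadth $\rho(G)$ is the smallest dimension of a subspace $L\ne\{0\}$ whose orbit $\{U_j^\top L:j\in G\}$ is finite.*

Since $G$ has finitely many components, $L$ has a finite orbit exactly when $G^0$ preserves it. Some examples:

- The symmetry group of an elliptical distribution has breadth $m$.
- Suppose that, in unknown affine coordinates, a density depends only on the norms of blocks of sizes $m_1,\dots,m_n$. The blockwise rotations have breadth $\min_i m_i$.
- The closed group generated by one invariance $j$ has breadth at least $2$ exactly when no eigenvalue of $U_j$ is a root of unity.
- Finite groups have breadth $1$.

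If $\rho(G)\ge2$, then $G^0$ has a unique fixed point, which we call the *center* of $G$.

### Identifiability under Unknown Invariances

Our main result compares two explanations of the same data. Their groups need not be related in any way.

**Theorem 1** (Identifiability of selection under unknown invariance). *Let $P\in\mathcal M(G)$ and $P'\in\mathcal M(G')$. Let $w,w'$ be selections of order $k<\min\{\rho(G),\rho(G')\}$ with $Q_{P,w}=Q_{P',w'}$.*

*(a) There is a polynomial $R$ with $w=e^Rw'$.*

*(b) If $w$ and $w'$ are normalized, then $w=w'$.*

*(c) If in addition $w>0$, or $S_w$ meets every orbit of $G^0$ and of $G'^0$, then $P=P'$.*

*Conversely, let $\rho(G)\le k$. After a suitable rotation of coordinates, there are $G$-invariant $P\ne P'$ in $\mathcal M(G)$ and a positive normalized selection $w$ of order $k$ with $Q_{P,w}=P'$. If $\rho(G)=1$, then (b) also fails for products of linear criteria.*

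Hence, for any family of groups that is closed under rotation of coordinates, **normalized selection of order $k$ is identifiable if and only if every group in the family has breadth greater than $k$.** When the condition fails, even the presence of selection can be undetectable. For elliptical populations, the condition asks only that each criterion ignore at least one direction.

No bound on the removed mass is needed to identify $w$. For a single threshold, the condition in (c) says that the center is retained. For an elliptical population this means that less than half of the mass is removed. Some such condition is needed to identify $P$: if a neighborhood of the center is never observed, we can change $b$ on a small invariant ellipsoid there.

The proof rests on the fact that the infinitesimal symmetries of the two explanations generate a finite-dimensional Lie algebra. Applying this algebra to $\log b$ gives a finite-dimensional space of functions that $G^0$ preserves. These functions can be non-polynomial only in the finitely many subspaces used by $w$ and $w'$. A group of breadth greater than $k$ preserves no nonzero subspace of those, so the functions are polynomials.

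### Identifiability for Noisy Linear Selection

For linear criteria we can recover the individual factors of $w$ and describe what happens without normalization.

**Corollary 1** (Identifiability of linear criteria with unknown noise). *In Theorem 1, let $k=1$ and $w=\prod_{i\le s}F_i(a_i^\top x)$ with pairwise non-parallel $a_i$, and let $w'$ have the same form. Suppose that all $F_i,F_i'$ are positive, or that $s,s'\le1$. Then $s=s'$, and after reordering and positive rescaling, each $i$ satisfies one of the following:*

1. *$a_i'=a_i$ and $F_i'=F_i$.*
2. *$a_i'=-a_i$, $F_i>0$, and $\log F_i(t)-R_i(t)\to0$ as $t\to-\infty$ for a nondecreasing polynomial $R_i$.*

The convention $a_1=1$ excludes the second case. So does Gaussian noise, because $\log\Phi(t)=-t^2/2-\log|t|+O(1)$ as $t\to-\infty$. For $m\ge2$, Theorem 2 of Kaltenpoth and Vreeken is thus the special case of one criterion, Gaussian noise and a Gaussian population.

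The second case does occur, since $\phi(x)\Lambda(a^\top x)\propto\phi(x-a)\Lambda(-a^\top x)$. This is the logistic ambiguity known from missing data [Miao, Ding, and Geng 2016].

### Beyond Full Support

Populations in $\mathcal M(G)$ have full support, so a noiseless boundary is directly visible. The next result does not rely on this.

**Theorem 2** (Identifiability for arbitrary densities). *Let $P$ and $P'$ have arbitrary densities, and let them be invariant under $G$ and $G'$ respectively.*

*(a) Let $w,w'$ be normalized selections of order $k<\min\{\rho(G),\rho(G')\}$ with positive real-analytic factors. If $Q_{P,w}=Q_{P',w'}$, then $w=w'$ and $P=P'$.*

*(b) Let $\rho(G),\rho(G')\ge2$. Let $H$ be an open halfspace with $0<P(H)<1$, and let $H'$ be an open halfspace or $\mathbb R^m$, with $P'(H')>0$. If $P(\cdot\mid H)=P'(\cdot\mid H')$, then $H=H'$. If $H$ also contains both centers, then $P=P'$.*

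Part (b) needs a hypothesis on the groups, and Theorem 3 of Kaltenpoth and Vreeken, as printed, lacks one. Let $P$ be uniform on three unit discs centered at $-4e_1$, $0$ and $4e_1$. It is invariant under $x\mapsto-x$. For all small $\beta$, the rule $x_1+\beta x_2+2>0$ removes the same third of the mass, so the boundary is not identifiable.

Gaps in the support are not the only obstacle. Let $H_\pm=\{x_1\pm x_2+1>0\}$, and let $P_\pm$ be the standard normal distribution conditioned on $H_\mp$. Each $P_\pm$ is invariant under a reflection, and $P_\pm(H_\pm)>3/4$. Nevertheless, $P_+(\cdot\mid H_+)=P_-(\cdot\mid H_-)$.

### Beyond Continuous Groups

Finite groups become useful when there is only one criterion and the invariances are orthogonal. This is the setting of the INV method of Kaltenpoth and Vreeken.

**Theorem 3** (Identifiability under orthogonal invariance). *Let $\mathcal G$ be a family of closed subgroups of $O(m)$, closed under conjugation by rotations. Consider populations that have a locally integrable log-density and are invariant under some $G\in\mathcal G$, observed through one linear criterion with $a_1=1$ and arbitrary noise. Then $a$ is identifiable if and only if no $G\in\mathcal G$ fixes a nonzero vector. In that case, if $F>0$, then*
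$$\int_{\|x\|\le T}x\,\log q(x)\,dx$$
*is a positive multiple of $a$ for all large $T$. If $F>0$ and every $G\in\mathcal G$ is irreducible, then $F$ and $P$ are also identifiable.*

The common center is essential for the last claim. Let $p\propto e^{-\|x\|_1}$ and $p'(x)=p(x-e_1)$. Each is invariant under signed permutations about its own center. Yet $p(x)F(x_1)\propto p'(x)\Phi(x_1)$ for the distribution function $F(t)=\Phi(t)e^{|t|-|t-1|-1}$.

## Related Work

The closest work is that of Kaltenpoth and Vreeken [2023], from which we take the problem and the use of invariances. Nanavati, Vreeken, and Kaltenpoth [2026] identify selection from mechanism shifts, which requires data from several contexts. Zhang et al. [2016] treat outcome-dependent selection in functional causal models. Qiu et al. [2026] give a general criterion for identifying treatment effects under selection. They verify it for deterministic selection with polynomial log-densities, and for selection probabilities bounded away from zero in several parametric families.

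Work on unknown truncation gives finite-sample guarantees for Gaussians and exponential families [Kontonis, Tzamos, and Zampetakis 2019, Lee, Mehrotra, and Zampetakis 2024]. Recent results achieve optimal sample complexity for halfspaces [Liu et al. 2026] and polynomial time for boundaries of bounded degree [Vári-Kakas and Wiedmer 2026]. These concern parametric populations and noiseless selection. We give no rates, but need neither assumption.

Ma, Kim, and Genton [2013] estimate a nonparametric symmetric population under selection. Their symmetry is a single reflection, which has breadth $1$. Every density is a reweighted centrally symmetric density [Wang, Boyer, and Genton 2004], so that symmetry alone cannot identify unrestricted selection. A Gaussian population with one factor in (1) is the model of non-Gaussian component analysis [Blanchard et al. 2006].

Several of our tools are classical. Separating ridge functions by directional derivatives follows Diaconis and Shahshahani [1984] and Buhmann and Pinkus [1999]. The step from (a) to (b) in Theorem 1 is identification at infinity [Chamberlain 1986]. Lemma 1 is related to characterizations of polynomials by finite-dimensional spaces invariant under translations and a linear group [Loewner 1959, Almira and Hu 2025], although our spaces are not assumed to be translation invariant. To our knowledge, the comparison of two unknown groups in Lemma 2 and the resulting breadth criterion are new.

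## Discussion and Conclusion

An unknown affine symmetry identifies normalized selection exactly when its breadth exceeds the number of linear combinations that any one criterion may use. This requires no parametric form for the population or the noise, and no bound on the number of criteria.

Our results concern the observed distribution, and we do not provide estimators. We also leave open non-affine invariances, and a full classification for a single criterion under finite groups with unknown center and shape.

## Appendix

### Affine Vector Fields

Derivatives are taken in the space $\mathcal D'(S)$ of generalized functions on an open set $S$. An *affine field* is an operator $V=(Bx+v)^\top\nabla$. Affine fields form a Lie algebra of dimension $m^2+m$. The Lie algebra $\mathfrak g$ of $G$ consists of the fields whose flows lie in $G$, and these flows generate $G^0$. We write $\mathfrak l$ for the Lie algebra generated by $\mathfrak g$ and $\mathfrak g'$. We use three standard facts.

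**(F1)** A locally integrable $u$ is $G^0$-invariant if and only if $Vu=0$ for all $V\in\mathfrak g$.

**(F2)** For $V\in\mathfrak l$ and $j\in G^0$ there is $V^j\in\mathfrak l$ with $(Vu)\circ j=V^j(u\circ j)$ for all $u$. If $j$ is the time-one flow of $W\in\mathfrak g$, take $V^j=e^{\operatorname{ad}W}V$. The general case follows by composition.

**(F3)** If $\rho(G)\ge2$, the Haar average $\int_{G^0}j(x)\,dj$ is the same point for all $x$, namely the center. Indeed, each average is a fixed point. If two fixed points differed by $v\neq0$, put $M=\int_{G^0}U_j^\top U_j\,dj$. Then $U_j^\top Mv=U_j^\top MU_jv=Mv$ for $j\in G^0$, giving $\rho(G)=1$. In particular, an open halfspace containing the center meets every orbit.

### Two Lemmas

Fix a connected open set $S$. For a subspace $L$, let $\mathcal E_L$ consist of those $u\in\mathcal D'(S)$ such that for each $v\perp L$ there is $N$ with $\partial_v^Nu=0$. Let $\mathcal E_k$ be the space of finite sums of elements of the spaces $\mathcal E_L$ with $\dim L\le k$. It contains all polynomials.

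Each $\mathcal E_L$ is closed under differentiation. It is also closed under multiplication by coordinates, since
$$\partial_v^{N+1}(x_lu)=x_l\partial_v^{N+1}u+(N+1)v_l\partial_v^Nu .$$
Hence affine fields map $\mathcal E_k$ into itself.

**Lemma 1.** *Let $\rho(G)>k$, and let $E\subset\mathcal E_k$ be a finite-dimensional subspace with $VE\subset E$ for all $V\in\mathfrak g$. Then $E$ consists of polynomials.*

*Proof.* Consider the ideal
$$I=\{\tau\in\mathbb C[\xi_1,\dots,\xi_m]:\tau(\partial)u=0\text{ for all }u\in E\},$$
and let $\mathcal Z\subset\mathbb C^m$ be its zero set.

First, $\mathcal Z$ is invariant under $G^0$. For $V=(Bx+v)^\top\nabla\in\mathfrak g$ we have $[\partial_l,V]=(B^\top\nabla)_l$. By the Leibniz rule,
$$[\tau(\partial),V]=(\delta\tau)(\partial),\qquad \delta\tau(\xi)=(B^\top\xi)^\top\nabla\tau(\xi).$$
If $\tau\in I$ and $u\in E$, both $\tau(\partial)Vu$ and $V\tau(\partial)u$ vanish. Thus $\delta I\subset I$. Since $\delta$ does not raise degrees, $e^{t\delta}$ also preserves $I$. Now $(e^{t\delta}\tau)(\xi)=\tau(e^{tB^\top}\xi)$, so $U_j^\top\mathcal Z\subset\mathcal Z$ for all $j\in G^0$.

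Second, choose subspaces $L_1,\dots,L_n$ of dimension at most $k$ with $E\subset\sum_i\mathcal E_{L_i}$. Suppose $\zeta$ lies in none of their complexifications $L_i^{\mathbb C}$. Pick real vectors $v_i\perp L_i$ with $v_i^\top\zeta\ne0$. For large $N$, the polynomial $\prod_i(v_i^\top\xi)^N$ belongs to $I$ and does not vanish at $\zeta$. Therefore $\mathcal Z\subset\bigcup_iL_i^{\mathbb C}$.

Now let $\zeta\in\mathcal Z$. The finitely many closed sets $\{j\in G^0:U_j^\top\zeta\in L_i^{\mathbb C}\}$ cover $G^0$, so one has nonempty interior. It is defined by real-analytic equations on the connected manifold $G^0$, so it is all of $G^0$. The real and imaginary parts of the vectors $U_j^\top\zeta$ then span a $G^0$-invariant subspace of that $L_i$. Its dimension is at most $k<\rho(G)$, so $\zeta=0$.

Thus each coordinate $\xi_l$ vanishes on $\mathcal Z$. By Hilbert's Nullstellensatz, there is $N$ with $\xi_l^N\in I$ for all $l$. All derivatives of order $mN$ of any $u\in E$ therefore vanish. As $S$ is connected, $u$ is a polynomial. ∎

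**Lemma 2.** *Let $\rho(G),\rho(G')>k$ and $h\in\mathcal E_k$. Let $\kappa:\mathfrak l\to\mathcal D'(S)$ be linear, with*
$$\kappa([V,W])=V\kappa(W)-W\kappa(V). \tag{2}$$
*Suppose that $\kappa(V)=0$ for $V\in\mathfrak g$ and $\kappa(V)=-Vh$ for $V\in\mathfrak g'$. Then $h$ and all $\kappa(V)$ are polynomials on $S$.*

*Proof.* By (2), the fields $V\in\mathfrak l$ with $\kappa(V)\in\mathcal E_k$ form a Lie subalgebra. It contains $\mathfrak g$ and $\mathfrak g'$, so it equals $\mathfrak l$. Hence $E=\kappa(\mathfrak l)$ is a finite-dimensional subspace of $\mathcal E_k$.

For $V\in\mathfrak g$ and $W\in\mathfrak l$, equation (2) gives $V\kappa(W)=\kappa([V,W])\in E$. By Lemma 1, $E$ lies in the space $\Pi_D$ of polynomials of degree at most $D$, for some $D$.

Affine fields preserve $\Pi_D$, and $Vh=-\kappa(V)\in\Pi_D$ for $V\in\mathfrak g'$. So $\mathbb Rh+\Pi_D$ is a finite-dimensional subspace of $\mathcal E_k$ preserved by $\mathfrak g'$. Lemma 1, applied to $G'$, shows that $h$ is a polynomial. ∎

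### Proof of Theorem 1

Write $p=be^r$ and $p'=b'e^{r'}$. We have $pw=c\,p'w'$ for some $c>0$. Since $\log p$ and $\log p'$ are locally integrable, $S_w=S_{w'}$. Call this set $S$.

**(a)** On $S$ we have
$$h:=\log b'-\log b=\log w-\log w'+r-r'-\log c .$$
Each $\log w_i(A_ix)$ lies between $\log w$ and $0$, so it is locally integrable on $S$. Its derivatives along $\ker A_i$ vanish, so it belongs to $\mathcal E_L$, where $L$ is the row space of $A_i$. The same holds for the factors of $w'$. Hence $h\in\mathcal E_k$.

Set $\kappa(V)=V\log b$ on $S$, which satisfies (2). By (F1), $\kappa$ vanishes on $\mathfrak g$, and $\kappa(V)=V(\log b'-h)=-Vh$ for $V\in\mathfrak g'$. By Lemma 2, $h$ is a polynomial. So $w=e^Rw'$ on $S$ for a polynomial $R$, and both sides vanish outside $S$.

**(b)** By Fubini's theorem, for almost every $x$ this identity holds at $x+te_1$ for almost every $t$. Along these $t$, normalization gives $R(x+te_1)\to0$ as $t\to\infty$. A univariate polynomial with this property is zero. Hence $R=0$.

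**(c)** We now have $p=cp'$ on $S$. If $w>0$, integration gives $c=1$ and we are done.

Otherwise, let $V\in\mathfrak l$ and $j\in G^0$. By (F2), $(V\log b)\circ j=V^j\log b$, which is a polynomial on $S$ by Lemma 2. So $V\log b$ is a polynomial on each open set $j(S)$. These sets cover $\mathbb R^m$, so $V\log b$ is a polynomial on $\mathbb R^m$.

For $V\in\mathfrak g'$, it follows that
$$V(\log p-\log p')=V\log b+V(r-r')$$
is a polynomial. It vanishes on $S$, hence everywhere. Thus $\log p-\log p'$ is $G'^0$-invariant. It equals $\log c$ on $S$, and the images of $S$ under $G'^0$ cover $\mathbb R^m$. So $p=cp'$ everywhere, and $c=1$.

**Converse.** Let $L_1,\dots,L_n$ be a finite orbit of nonzero subspaces of dimension at most $k$. Rotate the coordinates so that $e_1\notin\bigcup_iL_i^\perp$. Put $\mu=\int_Gj(0)\,dj$ and $\Sigma=\int_GU_jU_j^\top\,dj$. Then $j(x)-\mu=U_j(x-\mu)$ and $U_j\Sigma U_j^\top=\Sigma$, so $P=N(\mu,\Sigma)$ is $G$-invariant.

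Let the rows of $A_i$ be a basis of $L_i$. For $0<\eta\le1/2$, define
$$d_i(x)=(x-\mu)^\top A_i^\top(A_i\Sigma A_i^\top)^{-1}A_i(x-\mu),\qquad w=\prod_{i=1}^n\bigl(1-\eta e^{-d_i}\bigr).$$
The function $d_i$ does not depend on the choice of basis, and $d_i\circ j$ is the corresponding function for $U_j^\top L_i$. So $G$ permutes the $d_i$, and $w$ is invariant. It is positive, nonconstant and of order $k$. It is normalized because $A_ie_1\ne0$. Hence $P'=Q_{P,w}$ is a $G$-invariant member of $\mathcal M(G)$ different from $P$.

If $\rho(G)=1$, take $L_i=\mathbb Ra_i$, where $a_i$ has first coordinate $1$. Then $w=\prod_iw_i(a_i^\top x)$ with $|(\log w_i)'(t)|\le C\eta e^{-|t|}$, where $C$ does not depend on $\eta$. Also $(\log\Lambda)'(t)\ge e^{-|t|}/2$. For small $\eta$, each $F_i=\Lambda w_i$ therefore increases from $0$ to $1$. Finally,
$$p(x)\prod_iF_i(a_i^\top x)\;\propto\;p'(x)\prod_i\Lambda(a_i^\top x),$$
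so two different products of normalized linear criteria give the same data. ∎

### Proof of Corollary 1

Suppose first that all $F_i,F_i'$ are positive. Rescale so that parallel vectors agree up to sign. Theorem 1(a) gives
$$\sum_i\log F_i(a_i^\top x)-\sum_i\log F_i'(a_i'^\top x)=R(x).$$
Fix one of the lines $\mathbb Ra$ that occur, and let $g(a^\top x)$ collect its terms. For each other line, differentiate along a vector orthogonal to that line but not to $a$. This removes all other terms, so some derivative of $g$ is a polynomial. Hence $g$ is a polynomial.

No $\log F_i$ or $\log F_i'$ is a polynomial, since each is nonzero and tends to $0$ at $+\infty$. So every line occurs in both models, and we can match the indices.

If $a_i'=a_i$, the polynomial $\log F_i-\log F_i'$ tends to $0$ at $+\infty$, so $F_i=F_i'$. If $a_i'=-a_i$, then $R_i(t)=\log F_i(t)-\log F_i'(-t)$ is a nondecreasing polynomial. In that case $\log F_i(t)-R_i(t)=\log F_i'(-t)\to0$ as $t\to-\infty$.

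It remains to treat $s,s'\le1$ when one of the functions has a zero. Then $S_w=S_{w'}$ is a halfspace, so $s=s'=1$ and $a'=a$ after positive rescaling. The proof of Theorem 1(b), with $a$ in place of $e_1$, gives $F=F'$. ∎

### Proof of Theorem 2

**(a)** We have $p'=e^hp$, where $h=\log w-\log w'+\text{const}$ is analytic and lies in $\mathcal E_k$ for $S=\mathbb R^m$.

Consider the affine fields $V$ for which $Vp=\kappa(V)p$ with some real-analytic function $\kappa(V)$ on $\mathbb R^m$. This function is unique, because an analytic function that vanishes on a set of positive measure is zero. For two such fields,
$$VWp=\bigl(V\kappa(W)+\kappa(V)\kappa(W)\bigr)p .$$
So these fields form a Lie algebra, on which $\kappa$ is linear and satisfies (2).

The algebra contains $\mathfrak g$, with $\kappa=0$. It contains $\mathfrak g'$, since there $Vp=V(e^{-h}p')=-(Vh)p$. By Lemma 2, $h$ is a polynomial. As in Theorem 1(b), $w=w'$. Since $w>0$, also $P=P'$.

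**(b)** We have $p1_H=c\,p'1_{H'}$. Suppose $H\ne H'$. The two sets intersect, so their boundaries differ.

Let $a$ be normal to $\partial H$. Since $\rho(G)\ge2$, some field $(Bx+v)^\top\nabla\in\mathfrak g$ has $B^\top a\notin\mathbb Ra$. Its normal component $a^\top(Bx+v)$ is a nonconstant affine function on $\partial H$. So the field is transversal to $\partial H$ outside an affine subspace of dimension $m-2$. The same holds for some field in $\mathfrak g'$. Let $K\subset\partial H$ be the union of these two subspaces and $\partial H\cap\partial H'$.

Fix $y\in\partial H\setminus K$. If $p$ or $p'$ vanishes on one side of $\partial H$ near $y$, then it vanishes on a full neighborhood of $y$. This is because the transversal flow preserves that density and moves $y$ into either side.

If $y\notin\overline{H'}$, then $p1_H=0$ near $y$. If $y\in H'$, then $cp'=p1_H$ near $y$. In that case $p'$ vanishes on one side, hence near $y$, and again $p1_H=0$ near $y$. In both cases $p=0$ near $y$. We conclude that $\operatorname{supp}P\cap\partial H\subset K$.

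Let $j_t$ be the flow of any field in $\mathfrak g$. The set $\bigcup_tj_t(K)$ is a finite union of smooth images of $\mathbb R^{m-1}$, so it is Lebesgue null. Thus the flow line of $P$-almost every point stays in $\operatorname{supp}P$ and avoids $K$. Such a line never meets $\partial H$.

It follows that $1_H\circ j=1_H$ holds $P$-almost surely for each $j\in G^0$. By Fubini's theorem, for $P$-almost every $x$, Haar-almost all points $j(x)$ lie on the same side as $x$. Averaging and using (F3), the center lies in $H$ if $x\in H$, and outside $H$ if $x\notin H$. Hence $P(H)\in\{0,1\}$, a contradiction. So $H=H'$.

Now let $H$ contain both centers. Since $p=cp'$ on $H$, both $\mathfrak g$ and $\mathfrak g'$ annihilate $p$ there, and so does $\mathfrak l$. By (F2) and (F3), $\mathfrak l$ annihilates $p$ on all of $\mathbb R^m$. Thus $p-cp'$ is $G'^0$-invariant and vanishes on $H$. By (F3) it vanishes everywhere, so $P=P'$. ∎

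### Proof of Theorem 3

**Sufficiency.** If $F$ has a zero, the support of $Q$ is a halfspace, which determines $a$. Otherwise,
$$\log q=\log p+\log F(a^\top x)+\text{const}.$$
The vector $\int_{\|x\|\le T}x\log p\,dx$ is fixed by $G$, so it is zero. The constant also contributes zero. By symmetry, the contribution of $\log F(a^\top x)$ is a multiple of $a$. Its inner product with $a$ is
$$\frac12\int_{\|x\|\le T}a^\top x\,\bigl(\log F(a^\top x)-\log F(-a^\top x)\bigr)\,dx .$$
The integrand is nonnegative, and positive when $|a^\top x|$ is large. This proves the formula and identifies $a$.

**Necessity.** If a group in $\mathcal G$ fixes a nonzero vector, it has conjugates fixing $a=e_1+e_2$ and $a'=e_1-e_2$ respectively. Consider $q\propto\phi(x)\Phi(a^\top x)\Phi(a'^\top x)$. Either factor $\Phi$ can serve as the selection, with the other absorbed into an invariant population. So $a$ is not identifiable.

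**Irreducible groups.** Two explanations share the unit vector $u=a/\|a\|$. Hence $\log p'-\log p=g(u^\top x)$ for a locally bounded $g$.

Let $\psi$ be a radial test function. The vector $\int\log p\,\nabla\psi$ is fixed by $G$, so it vanishes. The symmetric matrix $\int\log p\,\nabla^2\psi$ commutes with $G$, so by irreducibility it is a multiple of the identity. The same holds for $p'$, and therefore for $g(u^\top x)$. For the latter the multiple is zero, as we see by evaluating in a direction orthogonal to $u$. With $\Psi(t)=\int_{u^\top x=t}\psi$, we obtain
$$\int g\,\Psi'=\int g\,\Psi''=0. \tag{3}$$

Every even test function $\Psi$ arises in this way. Indeed, a smooth even function can be written as $\theta(t^2)$ with $\theta$ smooth [Whitney 1943], and here $\theta$ has compact support in $[0,\infty)$. Put $I_n\chi(z)=\int_{\mathbb R^n}\chi(z+\|y\|^2)\,dy$. Then $I_nI_{n'}=I_{n+n'}$ and $I_2\chi'=-\pi\chi$. So $\chi=(-\pi)^{1-m}I_{m-1}\theta^{(m-1)}$ satisfies $I_{m-1}\chi=\theta$, and we can take $\psi(x)=\chi(\|x\|^2)$.

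By (3), the generalized functions $g'$ and $g''$ are both odd. The derivative of an odd function is even, so $g''=0$. Then $g'$ is an odd constant, so $g'=0$. Thus $g$ is constant and $P=P'$. Finally, $F$ and $F'$ are proportional and both tend to $1$, so $F=F'$. ∎
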